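# Non-monotone Sequential Submodular Maximization with Symmetric Patience: The Optimal Ratio Is 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the distribution of user patience affects the approximability of non-monotone sequential submodular maximization. The task is to rank exactly $k$ of $n$ items so as to maximize $\sum_j\lambda_j f(\pi_{[j]})$, where $f$ is a non-negative submodular function and $\pi_{[j]}$ is the prefix of length $j$. For arbitrary weights, the ratio $1/2$ is known to be unattainable. We give a $(1/2-\varepsilon)$-approximation whenever patience is *symmetric*, that is, $\lambda_j=\lambda_{n-j}$. This covers uniform patience over all items, and normal or binomial patience centered at $n/2$. The ratio is optimal for every symmetric distribution that puts vanishing weight near the two ends of the list. The algorithm learns a fractional ranking, sends each item to the mirror image of its sampled position with probability $1/4$, and sorts by marginal utility. In contrast, if $k\le\rho n$ for a constant $\rho<1/2$, then under mild conditions on the weights the optimal ratio is strictly below $1/2$.

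## 1. Introduction

A ranked list serves users who stop reading at different points. Sequential submodular maximization (Asadpour et al. 2022, Zhang et al. 2022) models this by assigning a submodular utility to each prefix. Tang and Yuan (2023) introduced its non-monotone version (NSM). When all users share one utility function $f$, their fixed length problem asks for a sequence $\pi$ of exactly $k$ items from a ground set $V$ of size $n$ that maximizes

$$F(\pi)=\sum_{j\in[k]}\lambda_j\, f(\pi_{[j]}).\tag{1}$$

Here $\lambda_j$ is the share of users with patience $j$. Tang and Yuan give the ratio $0.134(1-k/n)$, and the ratio $0.134/4$ for $k\ge n/2$. For the latter they split the objective at position $n/2$, treat the second half through the complement function $f(V\setminus\cdot)$, and keep the better of two solutions.

If the utilities differ across positions, the weights can be absorbed into them. With a shared utility they cannot, so it is natural to ask which patience distributions make ranking easy. The benchmark is $1/2$, the optimal ratio for choosing one set without any constraint (Feige et al. 2011, Buchbinder et al. 2015). A single patience level can already rule out every ratio above $8/17$ (Feldman and Kuhnle 2026), and a ranking must meet many exact cardinality constraints with nested sets. We show that $1/2$ is nevertheless attainable when the two halves of the patience distribution mirror each other.

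Our contributions are the following.

1. For all weights with $\lambda_j=\lambda_{n-j}$, we give a $(1/2-\varepsilon)$-approximation (Theorem 1 and Corollary 1). The best published guarantee we know for this class is $0.134/4$. For monotone utilities, the same algorithm achieves $3/4-\varepsilon$. A form of the guarantee also holds for utilities that take negative values.

2. The ratio $1/2$ is optimal for each such distribution that puts vanishing weight near the ends of the list (Lemma 2).

3. If the list covers a fraction $\rho<1/2$ of the items, the optimal ratio is strictly below $1/2$, under mild conditions on the weights (Theorem 2). For example, uniform patience on $[k]$ has optimal ratio $1/2$ when $k=n$, and below $0.498$ when $k=n/5$.

The main idea is to analyze patience levels $j$ and $n-j$ together. By submodularity, the gain from moving a middle item into the first $j$ positions and the gain from moving it into the last $j$ positions have a non-negative sum. Reflecting positions at random exploits this at all levels at once, and it keeps exactly one item in each position in expectation.

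**Additional related work.** The single weight $\lambda_{n/2}=1$ is symmetric, and for this case Buchbinder et al. (2014) obtained $1/2-o(1)$. For monotone utilities and arbitrary weights, the optimal ratio is $1-1/e$ (Asadpour et al. 2022). Uniform weights with $k=n$ give the maximization version of submodular linear ordering, which contains maximum linear arrangement (Hassin and Rubinstein 2001). Abboud and Schwartz (2026) treat the minimization version.

The function $f(S)+f(V\setminus T)$ on disjoint pairs $(S,T)$ is bisubmodular. For such functions, $1/2$ is known without constraints (Iwata et al. 2016), and $1/2-\varepsilon$ under a fixed number of knapsack constraints on $S\cup T$ (Chen et al. 2026b; see also Chen et al. 2026a). Those results do not control $|S|$ and $|T|$ separately, whereas we need up to $n/2$ nested pairs of prescribed sizes.

Our comparison with the optimum descends from the double greedy analysis of Buchbinder et al. (2015). At the middle level $j=n/2$, Lemmas 4 and 5 reduce to a form of the three-line inequality of Ene and Nguyen (2026), in which the probabilities $1/4$ and $3/4$ already appear. The method of running an online linear learner on such an inequality is taken from Pedramfar and Aggarwal (2024), Aggarwal and Lu (2026) and Aggarwal (2026). Our hardness results use the symmetry gap technique of Vondrák (2013).

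## 2. Preliminaries and Problem Statement

**Notations.** We write $[m]=\{1,\dots,m\}$, $x^+=\max\{x,0\}$, $\mu_j=\min\{j,n-j\}$ and $f(i\mid S)=f(S\cup\{i\})-f(S)$. The function $f$ is submodular if $f(i\mid S)\ge f(i\mid T)$ whenever $S\subseteq T$ and $i\notin T$. It is accessed through value queries.

The *multilinear extension* of a set function maps a vector $x$ to the expected value of a set that contains each item $i$ independently with probability $x_i$. For a submodular function, every partial derivative of this extension is non-increasing in $x$.

Put $\lambda_j=0$ for $k<j\le n$. Items after position $k$ then do not affect (1), so we may optimize over *rankings*, meaning permutations of $V$, and report the first $k$ items. We denote an optimal ranking by $\pi^*$. We use two conditions on the non-negative weights.

* They are **symmetric** if $\lambda_j=\lambda_{n-j}$ for all $j\in[n-1]$. The weight $\lambda_n$ is arbitrary.
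* A family of weight vectors, indexed by $n$ and each summing to one, is **diffuse** if $\sum_{m\le j\le n-m}\lambda_j\to1$ for some integers $m=m(n)$ with $m/\log n\to\infty$.

The second condition is used only for hardness. Some such condition is needed, since a constant number of positions can be filled by enumeration.

Both hardness results rest on the following consequence of Vondrák's construction. Its proof is in the appendix.

**Lemma 1.** *Fix $\zeta>0$ and a non-negative submodular function on a finite set $E$ that is invariant under a permutation group. Let $\phi_0$ be its multilinear extension. For each $n$, take weights summing to one and integers $(m_e)_{e\in E}$ that are constant on orbits, with $\sum_e m_e\le n$ and $\min_e m_e/\log n\to\infty$. Define*

$$U_j=\max\Big\{\phi_0(x):\ x\in[0,1]^E\text{ is constant on orbits and }\sum_e m_ex_e\le j\Big\}.$$

*For every randomized algorithm making polynomially many queries and every large $n$, there are disjoint blocks $V_e\subseteq V$ of sizes $m_e$ and a non-negative submodular $f$ such that:*

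1. *$|f(S)-\phi_0(x(S))|\le\zeta$ for all $S$, where $x_e(S)=|S\cap V_e|/m_e$;*
2. *the output $\pi$ of the algorithm on $f$ satisfies $\mathbb E[F(\pi)]\le\sum_j\lambda_jU_j+2\zeta$.*

## 3. NSM with Symmetric Patience

This section concerns the following problem.

> **P.1** $\quad\max_\pi\sum_{j\in[k]}\lambda_jf(\pi_{[j]})$ subject to $|\pi|=k$, where $\lambda$ is symmetric.

We begin with the negative result, which embeds the hard instance of Feige et al. (2011).

**Lemma 2.** *Fix $\varepsilon>0$ and any diffuse family of weights. No algorithm making polynomially many queries achieves the ratio $1/2+\varepsilon$ for all non-negative submodular $f$.*

*Proof:* Apply Lemma 1 to $\phi_0(x)=x_1+x_2-2x_1x_2$, with the group that exchanges the coordinates. Use two blocks of size $m$, where $m$ comes from the definition of diffuseness. Then $U_j\le1/2$ for all $j$. A ranking that starts with $V_1$ and ends with $V_2$ has utility at least $1-\zeta$ at every position $m\le j\le n-m$. Since $\zeta$ is arbitrary, the lemma follows. $\Box$

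### 3.1 Algorithm design

In the rest of this section, $f$ may be any real-valued submodular function. Define the *baseline*

$$\bar F=\sum_{j\in[n]}\lambda_j\Big(f(\emptyset)+\frac jn\big(f(V)-f(\emptyset)\big)\Big).$$

Subtracting $f(\emptyset)+\frac{|S|}n(f(V)-f(\emptyset))$ from $f(S)$ preserves submodularity and lowers the value of every ranking by $\bar F$. After this change $\lambda_n$ is irrelevant, and if all other weights vanish, every ranking is optimal. We therefore assume

$$f(\emptyset)=f(V)=0,\qquad\lambda_n=0,\qquad\sum_j\lambda_j=1.\tag{2}$$

Let $M=\max_i\max\{f(\{i\}),f(V\setminus\{i\})\}$. By submodularity, all marginal utilities lie in $[-M,M]$. We assume $M>0$, since otherwise $f\equiv0$.

Our algorithm, Reflect-and-Sort, has four components.

**1. Guessing the ends.** We enumerate the items in the first $L$ and the last $L$ positions. For a given guess, let $V^{\rm top}$ be the set of the first $L$ items, and let $N$ be the set of items not guessed. Let $\mathcal X$ be the set of doubly stochastic matrices with rows indexed by $N$ and columns by $\{L+1,\dots,n-L\}$.

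**2. Reflected sampling.** Given $X\in\mathcal X$, each $i\in N$ independently draws a position $l$ with probability $X_{il}$. It then sets

$$\xi_i=\begin{cases}l&\text{with probability }3/4,\\ n+1-l&\text{with probability }1/4.\end{cases}$$

For a guessed item, $\xi_i$ is its guessed position. Several items may receive the same position. Define

$$R_j=\{i\in V:\xi_i\le j\},\qquad W(X)=\sum_j\lambda_j\,\mathbb E[f(R_j)].$$

**3. Sorting.** Given a ranking $\sigma$, assign to item $\sigma_l$ the number $\Delta_{\sigma_l}=f(\sigma_l\mid\sigma_{[l-1]})$. The ranking $\mathrm{Sort}(\sigma)$ lists the items in non-increasing order of $\Delta$.

**4. Learning the matrix.** We update $X$ in a direction $G(X)$, which we now define. Let $\phi$ be the multilinear extension of $S\mapsto f(V^{\rm top}\cup S)$ on $N$. On the domain $D=\{(\alpha,\beta)\in\mathbb R_+^N\times\mathbb R_+^N:\alpha+\beta\le\mathbf 1\}$, put

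$$H(\alpha,\beta)=\phi(\alpha)+\phi(\mathbf 1-\beta).$$

The partial derivatives of $H$ are $a_i=\partial_i\phi(\alpha)$ and $b_i=-\partial_i\phi(\mathbf 1-\beta)$. Since $\alpha\le\mathbf 1-\beta$, submodularity gives

$$a_i\text{ and }b_i\text{ are non-increasing on }D,\qquad a_i+b_i\ge0\text{ on }D.\tag{3}$$

Fix a level $j$ in $J=\{j:L<j\le n/2\}$, and omit it from the notation. Let

$$p_i=\sum_{l\le j}X_{il},\qquad q_i=\sum_{l>n-j}X_{il},\qquad\hat p_i=\tfrac34p_i+\tfrac14q_i,\qquad\hat q_i=\tfrac14p_i+\tfrac34q_i.$$

Then $\Pr[\xi_i\le j]=\hat p_i$ and $\Pr[\xi_i>n-j]=\hat q_i$. Hence

$$\mathbb E[f(R_j)+f(R_{n-j})]=H(\hat p,\hat q).\tag{4}$$

We next define a path $y(t)=(\alpha(t),\beta(t))$ that is linear on $[-1,0]$ and on $[0,1]$. For an item with $p_i\ge q_i$, let

$$r_i=\begin{cases}(p_i-q_i)(1-p_i)/2&\text{if }p_i\le1/2,\\0&\text{otherwise,}\end{cases}$$

and set

$$y_i(-1)=(0,0),\qquad y_i(0)=(\hat p_i-r_i,\ \hat q_i),\qquad y_i(1)=(\hat p_i,\ \hat q_i).$$

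Since $0\le r_i\le(p_i-q_i)/2=\hat p_i-\hat q_i$, we have $\dot\alpha_i\ge\dot\beta_i\ge0$. For an item with $p_i<q_i$, exchange the roles of $(p_i,\alpha_i)$ and $(q_i,\beta_i)$. The path is non-decreasing and stays in $D$.

Write $\tau=t^+$ and $z_i=1-\alpha_i-\beta_i$, and evaluate $a_i,b_i$ at $y(t)$. Each item receives three *charges*:

$$\begin{aligned}
c_i^{\rm front}&=\int_{-1}^1\big[2(1-\tau)\dot\beta_i+\dot\tau z_i\big]a_i\,dt,\\
c_i^{\rm back}&=\int_{-1}^1\big[2(1-\tau)\dot\alpha_i+\dot\tau z_i\big]b_i\,dt,\\
c_i^{\rm mid}&=\int_{-1}^1(1-\tau)\big[(\dot\alpha_i-\dot\beta_i)^+b_i+(\dot\beta_i-\dot\alpha_i)^+a_i\big]dt.
\end{aligned}\tag{5}$$

Let $C^j_{il}$ equal $c_i^{\rm front}$ if $l\le j$, $c_i^{\rm back}$ if $l>n-j$, and $c_i^{\rm mid}$ otherwise. Put $w_j=\lambda_j$ for $j<n/2$, and $w_{n/2}=\lambda_{n/2}/2$ when $n$ is even. The update direction is

$$G(X)=\sum_{j\in J}w_jC^j.$$

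To estimate it, draw for each level a uniform $t\in[-1,1]$, and random sets with independent inclusion probabilities $\alpha(t)$ and $\mathbf 1-\beta(t)$. Replace each $\partial_i\phi$ by the marginal utility of $i$ on the corresponding set, with $i$ removed and $V^{\rm top}$ added. Then take twice each integrand in (5). This gives an unbiased estimate $\hat G$ of $G(X)$ from $O(n^2)$ queries. The coefficients in each integrand sum to at most $2$, so $|\hat G_{il}|\le4M$.

> **Algorithm 1** Reflect-and-Sort
>
> 1. Set $L=\lceil128/\varepsilon^4\rceil$, $K=\lceil32n^5/\varepsilon^2\rceil$ and $\eta=\varepsilon/(16Mn^3)$. If $n\le2L+1$, solve the problem by enumeration.
> 2. For every guess of the first $L$ and the last $L$ items:
>    * Choose any $X^1\in\mathcal X$.
>    * For $u=1,\dots,K$, draw a fresh estimate $\hat G^u$ of $G(X^u)$. Let $X^{u+1}$ be the Euclidean projection of $X^u+\eta\hat G^u$ onto $\mathcal X$.
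>    * Choose $X$ uniformly from $X^1,\dots,X^K$, and draw $\xi$ from $X$ by reflected sampling.
>    * Let $\sigma$ list the items in non-decreasing order of $\xi$, and record $\mathrm{Sort}(\sigma)$.
> 3. Return the best recorded ranking.

Each projection is a convex quadratic program. Inverse-polynomial precision suffices, because errors enter inequality (8) below additively and can be absorbed into $\varepsilon$. The running time is $n^{O(1/\varepsilon^4)}$. Remark 1 removes the enumeration for uniform patience.

### 3.2 Performance analysis

We first show that sorting repairs prefixes of slightly wrong size.

**Lemma 3.** *Let $\pi=\mathrm{Sort}(\sigma)$. For all $j\in[n-1]$ and $0\le l\le n$,*

$$f(\pi_{[j]})\ge0\qquad\text{and}\qquad f(\sigma_{[l]})\le\Big(1+\frac{|l-j|}{\mu_j}\Big)f(\pi_{[j]}).$$

*Proof:* As observed by Edmonds (1970), every set $S$ satisfies

$$f(S)=\sum_{l:\,\sigma_l\in S}f(\sigma_l\mid S\cap\sigma_{[l-1]})\ge\sum_{i\in S}\Delta_i,$$

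with equality for prefixes of $\sigma$. Let $g(l)$ be the sum of the $l$ largest numbers $\Delta_i$. It follows that $f(\sigma_{[l]})\le g(l)\le f(\pi_{[l]})$.

The function $g$ is concave and $g(0)=g(n)=0$, so $g\ge0$. Concavity also gives $g(l)\le\frac lj g(j)$ for $l\ge j$, and $g(l)\le\frac{n-l}{n-j}g(j)$ for $l\le j$. Both factors are at most $1+|l-j|/\mu_j$. $\Box$

Taking $l=j$ shows that sorting never lowers the utility of a prefix. We may therefore assume that all prefixes of $\pi^*$ have non-negative utility. Next, take $\sigma$ with $f(\sigma_{[1]})=M$ or $f(\sigma_{[n-1]})=M$. Lemma 3 gives $f(\pi_{[j]})\ge M/n$ for all $j\in[n-1]$, so

$$F(\pi^*)\ge M/n.\tag{6}$$

The next two lemmas concern a single level $j\in J$. Define the *gain* of item $i$ as

$$\Gamma_i=\int_{-1}^1(1+\tau)(\dot\alpha_ia_i+\dot\beta_ib_i)\,dt.$$

**Lemma 4.** *For all disjoint $S,T\subseteq N$,*

$$2H(\hat p,\hat q)-H(\mathbf 1_S,\mathbf 1_T)-H(\mathbf 0,\mathbf 0)\ \ge\ \sum_{i\in N}\Gamma_i-\sum_{i\in S}c_i^{\rm front}-\sum_{i\in T}c_i^{\rm back}-\sum_{i\in N\setminus(S\cup T)}c_i^{\rm mid}.$$

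*Proof:* Define a second path $v(t)\in D$ by

$$v_i=(1-\beta_i,\beta_i)\ \text{ for }i\in S,\qquad v_i=(\alpha_i,1-\alpha_i)\ \text{ for }i\in T,\qquad v_i=(\alpha_i,\beta_i)\ \text{ otherwise.}$$

Then $v(t)\ge y(t)$ and $v(-1)=(\mathbf 1_S,\mathbf 1_T)$. Consider the potential

$$\Psi(t)=(1+\tau)H(y(t))+(1-\tau)H(v(t)).$$

The left side of the lemma equals $\Psi(1)-\Psi(-1)$. For $t\ne0$,

$$\dot\Psi=(1+\tau)\sum_i(\dot\alpha_ia_i+\dot\beta_ib_i)-\dot\tau\big(H(v)-H(y)\big)+(1-\tau)\frac d{dt}H(v).\tag{7}$$

By (3), the partial derivatives on the segment from $y$ to $v$ are at most their values at $y$. Therefore

$$H(v)-H(y)\le\sum_{i\in S}z_ia_i+\sum_{i\in T}z_ib_i.$$

Let $a_i',b_i'$ be the partial derivatives at $v$. By (3), we have $a_i'\le a_i$, $b_i'\le b_i$ and $a_i'+b_i'\ge0$. We bound the contribution of item $i$ to $\frac d{dt}H(v)$ in three cases.

* If $i\in S$, it is $\dot\beta_i(b_i'-a_i')\ge-2\dot\beta_ia_i'\ge-2\dot\beta_ia_i$.
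* If $i\in T$, it is $\dot\alpha_i(a_i'-b_i')\ge-2\dot\alpha_ib_i'\ge-2\dot\alpha_ib_i$.
* Otherwise it is $\dot\alpha_ia_i'+\dot\beta_ib_i'$. When $\dot\alpha_i\ge\dot\beta_i$, this equals $\dot\alpha_i(a_i'+b_i')-(\dot\alpha_i-\dot\beta_i)b_i'\ge-(\dot\alpha_i-\dot\beta_i)b_i$. When $\dot\beta_i\ge\dot\alpha_i$, it is likewise at least $-(\dot\beta_i-\dot\alpha_i)a_i$.

Substituting these bounds into (7) and integrating proves the lemma. $\Box$

The path was chosen so that the gain of each item covers its average charge under $X$.

**Lemma 5.** *For every $i\in N$,*

$$\Gamma_i\ge p_ic_i^{\rm front}+q_ic_i^{\rm back}+(1-p_i-q_i)c_i^{\rm mid}.$$

*Proof:* We drop the index $i$ and assume $p\ge q$, the other case being symmetric. Let $s=p+q$ and $d=p-q$, so that $\hat p=s/2+d/4$ and $\hat q=s/2-d/4$. Since $\dot\alpha\ge\dot\beta$, the left side minus the right side equals $\int_{-1}^1(Pa+Qb)\,dt$, where

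$$\begin{aligned}
P&=(1+\tau)\dot\alpha-p\big[2(1-\tau)\dot\beta+\dot\tau z\big],\\
Q&=(1+\tau)\dot\beta-q\big[2(1-\tau)\dot\alpha+\dot\tau z\big]-(1-s)(1-\tau)(\dot\alpha-\dot\beta).
\end{aligned}$$

On $(-1,0)$ these are the constants

$$P_0=\hat p-r-2p\hat q,\qquad Q_0=\hat q-2q(\hat p-r)-(1-s)(d/2-r).$$

On $(0,1)$ we have $z=1-s+r(1-t)$, and

$$P=(1+t)r-pz,\qquad Q=-(1-d)(1-t)r-qz.$$

We first check that $P,Q\le0$ on $(0,1)$. This is clear for $Q$. For $P$, it suffices to show that $2r\le p(1-s)$. If $p>1/2$, then $r=0$. If $p\le1/2$, then $p(1-s)-2r=q(1-2p)\ge0$.

We next compute the two integrals:

$$\begin{aligned}
\int_{-1}^1P\,dt&=P_0+\tfrac32r-p(1-s)-\tfrac12pr,\\
\int_{-1}^1Q\,dt&=Q_0-\tfrac12(1-d)r-q(1-s)-\tfrac12qr.
\end{aligned}$$

After substituting $P_0$ and $Q_0$, both equal

$$\kappa=\frac{r(1-p)}2-\frac{d(1-2p)}4.$$

We have $\kappa=dp^2/4$ if $p\le1/2$, and $\kappa=d(2p-1)/4$ otherwise. Thus $\kappa\ge0$. Since $P,Q\le0$ on $(0,1)$, it follows that $P_0,Q_0\ge0$.

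So $P$ and $Q$ are non-negative before time $0$ and non-positive after it. By (3), $a(t)$ and $b(t)$ are non-increasing along the path. Hence $P(t)a(t)\ge P(t)a(0)$ and $Q(t)b(t)\ge Q(t)b(0)$ for all $t\neq0$. We conclude that

$$\int_{-1}^1(Pa+Qb)\,dt\ge\kappa\big(a(0)+b(0)\big)\ge0,$$

where the last inequality is by (3). $\Box$

From now on, consider the guess that agrees with $\pi^*$.

**Lemma 6.** *The matrix $X$ chosen for this guess satisfies $\mathbb E[W(X)]\ge\frac{1-\varepsilon}2F(\pi^*)$. This holds for any $L\ge0$ with $n\ge2L+2$.*

*Proof:* Let $Z\in\mathcal X$ be the permutation matrix of $\pi^*$ on $N$. For $j\in J$, put $S_j=N\cap\pi^*_{[j]}$ and $T_j=N\setminus\pi^*_{[n-j]}$. Let $F_{\rm end}=\sum_{j:\,\mu_j\le L}\lambda_jf(\pi^*_{[j]})$. The symmetry of the weights and (4) give, for every $X\in\mathcal X$,

$$F(\pi^*)=F_{\rm end}+\sum_{j\in J}w_jH(\mathbf 1_{S_j},\mathbf 1_{T_j}),\qquad W(X)=F_{\rm end}+\sum_{j\in J}w_jH(\hat p^j,\hat q^j).$$

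Both $F_{\rm end}$ and $H(\mathbf 0,\mathbf 0)=f(\pi^*_{[L]})+f(\pi^*_{[n-L]})$ are non-negative.

Apply Lemma 4 to $(S_j,T_j)$. The charges subtracted there total $\langle C^j,Z\rangle$. By Lemma 5, the gains total at least $\langle C^j,X\rangle$. Summing with weights $w_j$ yields

$$2W(X)\ge F(\pi^*)-\langle G(X),Z-X\rangle.$$

It remains to bound the inner product on average, for which we use the argument of Zinkevich (2003). Projection does not increase the Frobenius distance to $Z$, so

$$\|X^{u+1}-Z\|^2\le\|X^u-Z\|^2-2\eta\langle\hat G^u,Z-X^u\rangle+\eta^2\|\hat G^u\|^2.\tag{8}$$

We have $\|X^1-Z\|^2\le2n$ and $\|\hat G^u\|^2\le16M^2n^2$. Given the past, $\hat G^u$ has mean $G(X^u)$. Summing (8) and taking expectations gives

$$\frac1K\sum_{u=1}^K\mathbb E\langle G(X^u),Z-X^u\rangle\le\frac n{\eta K}+8\eta M^2n^2\le\frac{\varepsilon M}n\le\varepsilon F(\pi^*),$$

where the last inequality is by (6). $\Box$

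**Lemma 7.** *For any $X\in\mathcal X$, the ranking $\pi=\mathrm{Sort}(\sigma)$ obtained from $X$ satisfies $\mathbb E[F(\pi)]\ge W(X)-\frac\varepsilon2F(\pi^*)$.*

*Proof:* For $j\in[n-1]$, let $\delta_j=\big||R_j|-j\big|/\mu_j$, and let $\delta=\max_j\delta_j$. Each $R_j$ is a prefix of $\sigma$. By Lemma 3,

$$\sum_j\lambda_jf(R_j)\le F(\pi)+\sum_j\lambda_j\delta_jf(\pi_{[j]})\le F(\pi)+\delta F(\pi^*).\tag{9}$$

If $\mu_j\le L$, then $\delta_j=0$. For the other levels, note that the matrix with entries $\frac34X_{il}+\frac14X_{i,n+1-l}$ is doubly stochastic. So $|R_j|$ is a sum of $n$ independent indicators with mean $j$, and its variance is at most $\mu_j$. Its fourth central moment is then at most $3\mu_j^2+\mu_j\le4\mu_j^2$. Consequently

$$\mathbb E[\delta^4]\le\sum_j\mathbb E[\delta_j^4]\le2\sum_{\mu>L}\frac4{\mu^2}\le\frac8L\le\Big(\frac\varepsilon2\Big)^4.$$

Hence $\mathbb E[\delta]\le\varepsilon/2$, and the lemma follows from (9). $\Box$

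The algorithm returns a ranking at least as good as the one recorded for the correct guess. Combining Lemmas 6 and 7 and undoing the normalization (2) gives our main theorem.

**Theorem 1.** *Fix $\varepsilon\in(0,1/2)$. For every submodular $f:2^V\to\mathbb R$ and all symmetric weights, Reflect-and-Sort runs in polynomial time and returns $\pi$ with*

$$\mathbb E[F(\pi)]-\bar F\ \ge\ \Big(\frac12-\varepsilon\Big)\big(F(\pi^*)-\bar F\big).$$

**Corollary 1.** *If $f$ is non-negative, Reflect-and-Sort is a $(1/2-\varepsilon)$-approximation for **P.1**. If $f$ is also monotone, it is a $(3/4-\varepsilon)$-approximation.*

*Proof:* Theorem 1 states that $\mathbb E[F(\pi)]\ge(\frac12-\varepsilon)F(\pi^*)+(\frac12+\varepsilon)\bar F$. If $f\ge0$, then $\bar F\ge0$. If $f$ is also monotone, symmetry gives

$$\bar F\ge f(V)\sum_j\lambda_j\frac jn\ge\frac12f(V)\sum_j\lambda_j\ge\frac12F(\pi^*).\qquad\Box$$

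By Lemma 2, the ratio $1/2$ is optimal for every symmetric diffuse family. The ratio $3/4$ is optimal for the class of symmetric weights, because it cannot be improved when $\lambda_{n/2}=1$ (Vondrák 2013, Section 2).

**Remark 1:** For uniform patience on $[n]$, no enumeration is needed. Run the algorithm with $L=0$ and $\varepsilon=n^{-1/2}$. Under (2), the weights are $1/(n-1)$. Take a ranking that has a maximizer of $f$ as a prefix. The concave function $g$ from Lemma 3 then satisfies $\sum_jg(j)\ge\frac n2\max_Sf(S)$, so $\max_Sf(S)\le2F(\pi^*)$. Also $\mathbb E[\delta_j]\le\mu_j^{-1/2}$. The expected error in the first inequality of (9) is therefore at most

$$\frac{2F(\pi^*)}{n-1}\sum_{j\in[n-1]}\mu_j^{-1/2}=O(n^{-1/2})\,F(\pi^*).$$

This gives the ratio $1/2-O(n^{-1/2})$ in time bounded by a fixed polynomial.

**Remark 2:** Approximate symmetry gives an approximate guarantee. Suppose $f\ge0$ and $\lambda_j\le C\lambda_{n-j}$ for all $j\in[n-1]$, where $C\geq1$. Replacing each such $\lambda_j$ by $\min\{\lambda_j,\lambda_{n-j}\}$ lowers the value of every ranking by a factor of at most $C$. We obtain the ratio $(1/2-\varepsilon)/C$.

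## 4. NSM with Short Lists

Non-zero symmetric weights require $k\ge n/2$. We now show that the ratio $1/2$ is out of reach once $k/n$ is bounded below this point. The instance is a variant of that of Oveis Gharan and Vondrák (2011), with unequal block sizes as in Qi (2022).

**Theorem 2.** *For all $\rho\in(0,1/2)$ and $\nu\in(0,1]$, there is $c>0$ with the following property. Let $k\le\rho n$, and take any diffuse family of weights on $[k]$ with mean patience $\sum_jj\lambda_j\ge\nu k$. Then no algorithm making polynomially many queries achieves the ratio $1/2-c$ for all non-negative submodular $f$. If the weights are uniform and $\rho<1/4$, no such algorithm achieves $0.498$.*

*Proof:* Choose a positive integer $r$ with $r/(2r+2)>\rho$. On $r+1$ elements, the function $\min\{|S|,r\}/r$ is monotone and submodular, with multilinear extension

$$h(x)=\frac1r\Big(\sum_ex_e-\prod_ex_e\Big).$$

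Let $E=\{u,v\}\cup E_1\cup E_2$, where $|E_1|=|E_2|=r+1$. For a parameter $\gamma\in(0,1]$, define

$$\phi_0(x)=x_u+x_v-2x_ux_v+\gamma\big[(1-x_u)h(x_{E_1})+(1-x_v)h(x_{E_2})\big].$$

This function is multilinear and non-negative, and its mixed partial derivatives are non-positive. So it extends a non-negative submodular function. It is invariant under permutations within $E_1$ and within $E_2$, and under exchanging $(u,E_1)$ with $(v,E_2)$. The orbits are $\{u,v\}$ and $E_1\cup E_2$.

Let $m$ be as in the definition of diffuseness, so that $m\le k$ for large $n$. Replacing $m$ by $\lceil\sqrt{m\log n}\rceil$, we may assume $m=o(k)$. Give $u$ and $v$ blocks of size $m$, and give every other element a block of size $\lceil k/r\rceil$. By the choice of $r$, the blocks fit in $V$ for large $n$. Apply Lemma 1, and write $t_j=j/k$ and $\bar t=\sum_j\lambda_jt_j\in[\nu,1]$.

We first bound the optimum. List the block $V_v$, followed by items from $r$ of the $r+1$ blocks indexed by $E_1$. At each position $m\le j\le k$, the value of $\phi_0$ is $1+\gamma(j-m)/(r\lceil k/r\rceil)$. Hence

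$$F(\pi^*)\ge1+\gamma\bar t-\zeta-o(1).\tag{10}$$

We next bound $U_j$. A feasible vector has a common value $w$ on $\{u,v\}$, and a common value at most $rt_j/(2r+2)$ elsewhere. Since $h$ is monotone, its value $\bar h$ at such a vector satisfies

$$0\le\bar h\le\frac{t_j}2-\theta t_j^{r+1},\qquad\text{where }\theta=\frac1r\Big(\frac r{2r+2}\Big)^{r+1}\le\frac14.$$

At this vector, $\phi_0=2(1-w)(w+\gamma\bar h)\le\frac12(1+\gamma\bar h)^2$. Therefore

$$U_j\le\frac{1+\gamma t_j}2-\gamma\theta t_j^{r+1}+\frac{\gamma^2t_j^2}8.\tag{11}$$

Take $\gamma=4\theta\nu^{r+1}$. Jensen's inequality gives $\sum_j\lambda_jt_j^{r+1}\ge\nu^{r+1}$, so

$$\sum_j\lambda_jU_j\le\frac{1+\gamma\bar t}2-\frac{\gamma^2}8.$$

By (10) and Lemma 1, the ratio of any algorithm is at most $1/2-\gamma^2/16+O(\zeta)+o(1)$. Taking $\zeta$ small proves the first claim with $c=\gamma^2/32$.

For the second claim, take $r=1$ and $\gamma=1/4$, so that $\theta=1/16$. Inequality (11) becomes $U_j\le\frac12+\frac{t_j}8-\frac{t_j^2}{128}$. The average of the right side over $j\in[k]$ tends to $215/384$, while $1+\gamma\bar t$ tends to $9/8$. Their ratio is $215/432<0.498$. $\Box$

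**Remark 3:** Lemma 2 and Theorem 2 also hold under the flexible length constraint $|\pi|\le k$, because $U_j$ accounts for all sets of size at most $j$. Theorem 1 is proved only for fixed length, and its algorithm uses the weights. We leave open whether symmetric patience permits the ratio $1/2$ with flexible length, or with unknown weights.

## Appendix: Missing Proofs

*Proof of Lemma 1:* For $x\in[0,1]^E$, let $\bar x$ be obtained by averaging $x$ over each orbit. We use the following result of Vondrák (2013, Lemma 3.2 and the proof of Lemma 3.1). There are $\delta>0$ and a function $\hat\phi:[0,1]^E\to\mathbb R_+$ such that:

* $|\hat\phi(x)-\phi_0(x)|\le\zeta$ for all $x$;
* $\hat\phi(x)=\hat\phi(\bar x)$ whenever $\|x-\bar x\|^2\le\delta$;
* the partial derivatives of $\hat\phi$ are continuous and non-increasing in $x$.

For each orbit $\Omega$, fix a set of $\sum_{e\in\Omega}m_e$ items, using disjoint sets for different orbits. Partition this set uniformly at random into the blocks $V_e$, $e\in\Omega$. Define $f(S)=\hat\phi(x(S))$. This function is non-negative, and it is submodular by the third property. The first property gives claim 1.

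The vector $\bar x(S)$ does not depend on the random partition. Let $m=\min_em_e$. For a fixed set $S$, Hoeffding's inequality for sampling without replacement gives

$$\Pr\big[\|x(S)-\bar x(S)\|^2>\delta\big]\le2|E|\,e^{-2\delta m/|E|}=n^{-\omega(1)}.$$

Fix the random bits of the algorithm, and run it with the answers $\hat\phi(\bar x(S))$. Its queries and the prefixes of its output form a family of polynomially many sets that does not depend on the partition. By a union bound, with probability $1-o(1)$ every set in this family satisfies $f(S)=\hat\phi(\bar x(S))$.

On this event, the algorithm behaves identically on $f$. Moreover, $\sum_em_e\bar x_e(\pi_{[j]})\le j$, so $f(\pi_{[j]})\le U_j+\zeta$ for all $j$. Since $f$ is bounded by a constant independent of $n$,

$$\mathbb E[F(\pi)]\le\sum_j\lambda_jU_j+\zeta+o(1),$$

where the expectation is over the partition and the random bits. For large $n$, some fixed partition therefore satisfies claim 2. $\Box$
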